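# Isolated Curves and the Exact Uniform Minimax Error of Functional Nonparametric Regression under Gaussian NA Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uniform rates for functional k-nearest neighbor (kNN) regression are usually proved on sets where small balls have comparable probabilities. This excludes the isolated curves of a Gaussian sample. We consider Gaussian curves in a Hilbert space whose covariance $\Sigma$ has infinite rank and top eigenvalue $\lambda_1$. The principal component scores form independent Gaussian negatively associated (NA) vectors, the errors are i.i.d. Gaussian, and the regression operator lies in the unit Hölder ball of order $\beta\le1$. The minimax uniform error on the most favorable set of probability at least $1-1/n$ is asymptotic to $\delta_n^\beta$, where
$$\delta_n^2=2\max_{t>0}\{t\log\det(I+\Sigma/t)-t^2\log n/\lambda_1\}.$$
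The largest nearest neighbor distance in the sample is asymptotic to $\delta_n$. Conditionally on the design, kNN with $k\asymp\log^2n$ is asymptotically minimax at the sample curves, constant included. We also show that the Epanechnikov kernel estimator can converge at a strictly slower rate than kNN if its bandwidth must make every leave-one-out fit well defined.

**Keywords:** minimax lower bound; NA samples; functional data; k-nearest neighbor estimator; largest nearest neighbor distance

**MSC:** 62G08; 62G20; 60G15

## 1. Introduction

In functional data analysis the explanatory variable is a random curve, and Gaussian processes are the basic examples. We study the model
$$Y_i=m(\chi_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $\chi_i$ have a common law $\gamma$ on a semi-metric space $(\mathfrak F,d)$. Write $\varphi_x(h)=\gamma\{y:d(x,y)\le h\}$.

Ferraty et al. [1] and Kudraszow and Vieu [2] obtained uniform rates for kernel and kNN estimators on sets where $\varphi_x$ is comparable to a single function $\phi$. Hu, Wang, Wang and Yu [3] stated such a rate for NA samples, on a set in which the covariate takes its values. They take $k\asymp\log^2n$, and their bias term is $\phi^{-1}(k/n)^\beta$. In a simulation driven by Gaussian NA coefficients, they also observed that the kNN error decreases much faster than the error of the cross-validated kernel estimator.

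This raises two questions. What is the best possible uniform rate on a set large enough to hold a Gaussian sample? And can the observed advantage of kNN be a difference of rates? Both are governed by the most isolated curve, that is, by
$$D_n=\max_{i\le n}\min_{l\ne i}d(\chi_i,\chi_l).$$

Earlier lower bounds for functional regression concern a fixed point [4,5] or integrated errors [6,7]. Korostelev [8] found the exact uniform minimax constant on an interval. For standard normal points in $\mathbb R^p$, $p\ge2$, Penrose [9] showed that $D_n\sim(p-1)\log\log n/\sqrt{2\log n}$; see also Hsing and Rootzén [10]. To our knowledge, neither the asymptotic value of $D_n$ nor the exact uniform minimax error has been published for infinite-dimensional Gaussian laws.

Our proofs use exponential tilting, the classical tool for Gaussian small balls (see [4]). Schuster and Gregory [11] first observed that extreme observations force large cross-validated bandwidths, in likelihood cross-validation for densities. The regression operator in Theorem 3 exploits the failure of the Lebesgue density theorem for Gaussian measures, a phenomenon found by Preiss [12].

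Recall that a random vector is NA if nondecreasing functions of disjoint groups of its coordinates have nonpositive covariance. A Gaussian vector is NA exactly when its correlations are nonpositive [13].

Let $H_{n,k}(x)$ be the distance from $x$ to its $k$th nearest sample curve. The kNN and Nadaraya–Watson (NW) estimators are
$$\hat m_{kNN}(x)=\frac{\sum_iY_iK_0(d(\chi_i,x)/H_{n,k}(x))}{\sum_iK_0(d(\chi_i,x)/H_{n,k}(x))},\qquad \hat m_h(x)=\frac{\sum_iY_iK(d(\chi_i,x)/h)}{\sum_iK(d(\chi_i,x)/h)}. \tag{2}$$
Here $K_0$ lies between two positive constants on $[0,1]$ and vanishes elsewhere, and $K(u)=(1-u^2)_+$. At a new curve with an empty neighborhood we set $\hat m_h=0$.

Section 2 states the main results, and Section 3 treats the simulation model of [3]. Section 4 contains the proofs, and Section 5 concludes.

## 2. Assumptions and Main Results

Throughout, $L=\log n$ and $n$ is large. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

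**Assumption 1.** $\mathfrak F$ is a Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and $d(x,y)=\|x-y\|$. The law $\gamma$ is centered Gaussian with covariance $\Sigma e_j=\lambda_je_j$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_j\lambda_j<\infty$.

**Assumption 2.** $\chi_i=\sum_j\sqrt{\lambda_j}\,\xi_{ij}e_j$. The vectors $(\xi_{1j},\dots,\xi_{nj})$, $j\ge1$, are independent, and each is Gaussian and NA with standard normal coordinates.

**Assumption 3.** The errors are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the curves.

**Assumption 4.** For some $\beta\in(0,1]$, $m$ belongs to the class $\mathcal H_\beta$ of operators with $|m|\le1$ and $|m(x)-m(y)|\le\|x-y\|^\beta$.

**Remark 1.** Assumption 2 includes independent samples and follows the way the coefficients are generated in the simulation of [3]. It requires neither stationarity nor a rate of decay for the correlations. Assumption 1 imposes no regularity on the eigenvalues.

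Define
$$\Lambda(t)=\sum_j\log(1+\lambda_j/t),\qquad \delta_n^2=2\max_{t>0}\{t\Lambda(t)-Lt^2/\lambda_1\}. \tag{3}$$
Let $\Pi$ be the projection on $e_1,\dots,e_q$, with $q=\lceil L^2\rceil$. Let $I(x)$ index the $k_*=\lceil L^4\rceil$ smallest values of $\|\Pi(\chi_i-x)\|$, with ties broken by index. Then $\tilde m(x)=k_*^{-1}\sum_{i\in I(x)}Y_i$ is a kNN estimator for the principal component semi-metric.

**Theorem 1.** *Under Assumptions 1–4,*
$$\inf_{S:\,\gamma(S)\ge1-1/n}\ \inf_{\hat m}\ \sup_{m\in\mathcal H_\beta}E\sup_{x\in S}|\hat m(x)-m(x)|=(1+o(1))\,\delta_n^\beta,$$
*where $S$ ranges over nonrandom Borel sets and $\hat m$ over all estimators. The lower bound holds for every joint law of the curves with marginals $\gamma$. The upper bound is attained by $\tilde m$ on sets $S_n$ with $\gamma(S_n)=1-o(1/n)$. It also holds almost completely: for every $\eta>0$,*
$$\sum_nP\Big(\sup_{S_n}|\tilde m-m|>(1+\eta)\delta_n^\beta\Big)<\infty.$$

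The estimator $\tilde m$ uses the eigenfunctions. At the sample curves, no knowledge of $\gamma$ or $\beta$ is needed. Consider the conditional risk
$$\mathcal R_n(\hat m)=\sup_{m\in\mathcal H_\beta}E\Big[\max_{i\le n}|\hat m(\chi_i)-m(\chi_i)|\ \Big|\ \chi_1,\dots,\chi_n\Big].$$

**Theorem 2.** *Under Assumptions 1–4, with $k\asymp\log^2n$,*
$$\frac{D_n}{\delta_n}\to1,\qquad \frac{\inf_{\hat m}\mathcal R_n(\hat m)}{\delta_n^\beta}\to1,\qquad \frac{\mathcal R_n(\hat m_{kNN})}{\delta_n^\beta}\to1\qquad\text{in probability.}$$

**Corollary 1.** *If $\lambda_j\sim aj^{-\alpha}$ with $\alpha>1$, and $B=a^{1/\alpha}\pi/\sin(\pi/\alpha)$, then*
$$\delta_n^2\sim\frac{(\alpha+1)B}{\alpha}\left(\frac{(\alpha-1)B\lambda_1}{2\alpha\log n}\right)^{(\alpha-1)/(\alpha+1)}.$$
*For Brownian motion in $L^2[0,1]$, $\delta_n\sim\sqrt{3/2}\,(\pi^2\log n)^{-1/6}$.*

**Remark 2.** For Brownian motion, $\log\varphi_0(h)\sim-1/(8h^2)$. With $\phi=\varphi_0$, the bias term of [3] would be of order $(\log n)^{-\beta/2}$. By Theorem 1, no estimator extends that rate to sets of probability $1-1/n$: the best exponent is $\beta/6$. The small ball hypothesis of [1–3] fails on such sets, so those statements are not contradicted. The exponent $1/6$ corresponds to the exponent $2/3$ in the rate of clustering in Strassen's law [14,15], which concerns the distance to the Cameron–Martin ball.

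We now compare the two estimators in (2) through $\mathrm{ISE}(\hat m)=\int(\hat m-m)^2d\gamma$. The $n$ leave-one-out NW fits all have nonzero denominators exactly when $h>D_n$. We call such bandwidths *feasible*.

**Theorem 3.** *Under Assumptions 1–4, let $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$.*

*(i) There is a fixed $m\in\mathcal H_\beta$ such that, with probability tending to one,*
$$\inf_{h>D_n}\mathrm{ISE}(\hat m_h)\ge c(\log n)^{-\beta(\alpha-1)/(\alpha+1)}.$$

*(ii) The bandwidth $h=2\delta_n$ is feasible with probability tending to one, and $\sup_{m\in\mathcal H_\beta}E\,\mathrm{ISE}(\hat m_h)\le C(\log n)^{-\beta(\alpha-1)/(\alpha+1)}$.*

*(iii) For $k=\lceil\sqrt n\rceil$, $\sup_{m\in\mathcal H_\beta}E\,\mathrm{ISE}(\hat m_{kNN})\le C(\log n)^{-\beta(\alpha-1)}$.*

**Remark 3.** Part (i) covers every data-driven choice of a feasible bandwidth. It does not cover versions of cross-validation that discard isolated curves or assign them a default prediction.

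## 3. The Simulation Model

Put $T=\pi/5$. The model of [3, Section 3.1], with the semi-metric selected there, is
$$\chi_i(u)=a_iu^3+\arctan(b_i(u-T)),\qquad m(\chi)=\Big(\int_0^T\chi'\Big)^2,\qquad d(x,y)=\|x'-y'\|_{L^2[0,T]}.$$
We take the $a_i$ to be i.i.d. centered normal, and $(b_i)$ to be an independent centered Gaussian NA vector with equal variances. Both variances are fixed and positive. The errors satisfy Assumption 3.

**Theorem 4.** *In this model, with probability tending to one,*
$$\inf_{h>D_n}\mathrm{ISE}(\hat m_h)\ge c\,\frac{(\log\log n)^4}{\log^2n},$$
*whereas $E\,\mathrm{ISE}(\hat m_{kNN})\le Cn^{-1/2}\log^4n$ for $k=\lceil\sqrt n\rceil$.*

In Table 1 of [3], raising $n$ from 200 to 800 divides the kNN error by about 2.1 and the NW error by about 1.3. This agrees qualitatively with Theorem 4. That paper does not say how empty neighborhoods were handled, so we do not claim to have identified the cause of its figures.

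## 4. Proof of Theorems

We use Gaussian concentration throughout. An $s$-Lipschitz function $g$ of independent standard normals satisfies $\operatorname{Var}g\le s^2$ and $P(g-Eg>su)\le e^{-u^2/2}$. Hence a centered Gaussian element $W$ with covariance at most $s^2I$ satisfies
$$P\big(\big|\|W\|-(E\|W\|^2)^{1/2}\big|>(1+u)s\big)\le2e^{-u^2/2}. \tag{4}$$
Let $N(A)$ be the number of sample curves in $A$.

**Lemma 1.** *Under Assumptions 1–3, or in the model of Section 3, for every Borel set $A$ and square integrable $g$,*
$$P\big(N(A)\le n\gamma(A)/6\big)\le e^{-n\gamma(A)/6},\qquad \operatorname{Var}\sum_ig(\chi_i,\epsilon_i)\le2n\operatorname{Var}g(\chi_1,\epsilon_1).$$

**Proof.** Let $R$ be the correlation matrix of a Gaussian NA vector. The matrix $I-R$ has nonnegative entries and eigenvalues at most one, so $\|I-R\|\le1$ by the Perron–Frobenius theorem. Thus
$$R\preceq2I,\qquad \sum_{l\ne i}R_{il}^2\le1. \tag{5}$$
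We use the following case of [16, Theorem 1]. If standard Gaussian vectors $X_1,\dots,X_n$ are jointly Gaussian with covariance at most $2I$, then $E\prod_if_i(X_i)\le\prod_i(Ef_i(X_i)^2)^{1/2}$ for measurable $f_i\ge0$.

Treat $\epsilon_i/\sigma$ as an extra score. By (5) and martingale convergence, the inequality holds for bounded functions of $(\chi_i,\epsilon_i)$. Taking $f_i=e^{-1_A}$ gives $Ee^{-N(A)}\le e^{-n\gamma(A)/3}$, and Markov's inequality gives the first claim. Taking $f_i=e^{sg}$ and expanding at $s=0$ gives the second for bounded $g$. Truncation gives the general case. □

For $x\in\mathfrak F$ and $t>0$, put
$$x_j=\langle x,e_j\rangle/\sqrt{\lambda_j},\qquad \rho_j=\frac{\lambda_j}{\lambda_j+t},\qquad V_t(x)=\frac12\sum_j\rho_jx_j^2,\qquad \Delta(y)=\|y-x\|.$$
Note that $\lambda_j(1-\rho_j)=t\rho_j\le t$. Completing squares gives
$$\gamma(dy)=\exp\Big\{\frac{\Delta(y)^2}{2t}-\frac{\Lambda(t)}2-V_t(x)\Big\}\,\nu(dy), \tag{6}$$
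where under $\nu=\nu_{x,t}$ the scores $y_j$ are independent $N(\rho_jx_j,1-\rho_j)$. Set
$$r_t(x)^2=E_\nu\Delta^2=\sum_j\lambda_j(1-\rho_j)^2x_j^2+\sum_j\lambda_j(1-\rho_j).$$
The function $r_t$ is continuous in $t$, tends to zero with $t$, and satisfies $r_t\le r_{\kappa t}\le\kappa r_t$ for $\kappa\ge1$. It is $\sqrt t$-Lipschitz in the scores of $x$. Also $\operatorname{Var}_\nu(\Delta^2)\le4tr_t^2$. By Chebyshev's inequality and direct calculation,
$$\nu\big(|\Delta^2-r_t^2|\le4r_t\sqrt t\big)\ge\frac34,\qquad \int r_t^2\,d\gamma\le2t\sum_j\rho_j\le2t\Lambda(t). \tag{7}$$
Finally, for $0\le\theta<1$ we have $1-(1+\theta t/\lambda_1)\rho_j=(1-\rho_j)(1-\theta\lambda_j/\lambda_1)$. Therefore
$$\int e^{(1+\theta t/\lambda_1)V_t}d\gamma=C_\theta e^{\Lambda(t)/2},\qquad C_\theta=\prod_j(1-\theta\lambda_j/\lambda_1)^{-1/2}<\infty. \tag{8}$$

**Lemma 2.** *The maximum in (3) is attained at a unique $t_n$. With $\Lambda_n=\Lambda(t_n)$,*
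$$\delta_n^2=t_n\Big(\Lambda_n+\sum_j\rho_j(t_n)\Big)\in[t_n\Lambda_n,\,2t_n\Lambda_n].$$
*Moreover, $t_n\to0$, $Lt_n\to\infty$, $\log L\ll\Lambda_n\ll L$, and $L^{-1/2}\log L\ll\delta_n\ll1$.*

**Proof.** The function $G(t)=t\Lambda(t)$ is bounded by $\operatorname{tr}\Sigma$ and tends to zero as $t\to0$. Its derivative $\Lambda(t)-\sum_j\rho_j$ is decreasing and tends to infinity as $t\to0$. So $t_n$ is the unique solution of $G'(t)=2Lt/\lambda_1$, which gives the formula for $\delta_n^2$.

The maximum is positive, so $t_n\le CL^{-1/2}$. Hence $\delta_n\to0$, $Lt_n=\lambda_1G'(t_n)/2\to\infty$, and $\Lambda_n=G(t_n)/t_n=o(L)$.

Infinite rank gives $\Lambda(t)/\log(1/t)\to\infty$ as $t\to0$, so $\Lambda_n\gg\log L$. By (3),
$$\Lambda(t)\le\frac{\delta_n^2}{2t}+\frac{Lt}{\lambda_1}\qquad(t>0). \tag{9}$$
At $t=\delta_n\sqrt{\lambda_1/(2L)}\le L^{-1/2}$, this yields $\delta_n\sqrt{2L/\lambda_1}\ge\Lambda(t)\gg\log L$. □

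The next lemma is the main step. It identifies $\delta_n$ as the radius at which the centers of sparsely populated balls become rarer than $1/n$.

**Lemma 3.** *(a) For fixed $\eta\in(0,1)$ there are Borel sets $A_n$ with $n\gamma(A_n)\to\infty$ such that every $x\in A_n$ satisfies*
$$n\varphi_x((1-\eta)\delta_n)\le1/L,\qquad x_1\ge1+\sqrt L.$$

*(b) There is a sequence $h_n\sim\delta_n$ such that $\gamma\{x:n\varphi_x(h_n)<L^6\}=o(1/n)$.*

**Proof.** (a) Take $t=t_n$, $h=(1-\eta)\delta_n$, and
$$v=L+\frac{h^2}{2t}-\frac{\Lambda_n}2+\log L=L+O(\Lambda_n).$$
Let $V'=V_t-\rho_1x_1^2/2$ and $A_n=\{x_1>0,\ V_t\ge v,\ V'\le v/4\}$. On $A_n$, (6) gives $n\varphi_x(h)\le1/L$. Also $x_1\ge\sqrt{3v/2}\ge1+\sqrt L$ there.

Integrating first over $x_1$ and using the normal tail bound,
$$\gamma(A_n)\ge cL^{-1/2}e^{-v/\rho_1}\int_{\{V'\le v/4\}}e^{V'}d\gamma.$$
The unrestricted integral equals $(1-\rho_1)^{1/2}e^{\Lambda_n/2}\ge L^{-1/2}e^{\Lambda_n/2}$. Under the probability proportional to $e^{V'}\gamma$, the mean of $V'$ is $\sum_{j\ge2}\lambda_j/(2t)=o(L)$. So the restriction removes at most half of the integral. Since $1/\rho_1=1+t/\lambda_1$, Lemma 2 gives
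$$\log(n\gamma(A_n))\ge\Lambda_n-\frac{Lt}{\lambda_1}-\frac{h^2}{2t}-o(\Lambda_n)=\frac{\delta_n^2-h^2}{2t}-o(\Lambda_n)\ge\Big(\frac\eta2-o(1)\Big)\Lambda_n\to\infty.$$

(b) By a diagonal argument, it suffices to treat $h=\kappa^4\delta_n$ for each fixed $\kappa\in(1,2)$. Define $t_+$ by $4\kappa\sqrt{t_+}=(\kappa^2-1)\delta_n$. Let $\mathcal T$ consist of $t_+,t_+/\kappa,t_+/\kappa^2,\dots$, ending at the first term $t_-\le L^{-2}$. Then $|\mathcal T|=O(\log L)$.

Since $t_-\le t_n$, (7) and Lemma 2 give $\int r_{t_-}^2d\gamma\le\delta_n^2$. By concentration, outside a set of measure $n^{-2}$,
$$r_{t_-}(x)\le\delta_n+2L^{-1/2}\le\kappa\delta_n.$$
For such $x$, let $t$ be the largest element of $\mathcal T$ with $r_t(x)\le\kappa^3\delta_n$. Put
$$u=\frac{\delta_n^2}{2t},\qquad w=\frac{Lt}{\lambda_1}.$$
We have $4r_t\sqrt t\le(\kappa^4-\kappa^2)\delta_n^2$, so $\Delta\le h$ on the event in (7). If $t<t_+$, then $r_t>\kappa^2\delta_n$, and $\Delta^2\ge\kappa^2\delta_n^2$ on that event. If $t=t_+$, then $u$ is a constant. In both cases (6) gives
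$$\log\varphi_x(h)\ge\kappa^2u-\Lambda(t)/2-V_t(x)-C.$$
Thus $n\varphi_x(h)<L^6$ implies that, for some $t\in\mathcal T$,
$$V_t(x)>v_t:=L+\kappa^2u-\Lambda(t)/2-7\log L.$$

By (9), $\Lambda(t)\le\Lambda(t/\kappa)\le\kappa u+w/\kappa$. As $w=o(L)$ uniformly on $\mathcal T$, it follows that $v_t\ge(1-o(1))L$. Markov's inequality and (8), with $\theta=\kappa^{-1/2}$, give
$$\log\big(n\gamma\{V_t>v_t\}\big)\le\Lambda(t)-\kappa^2u-(\theta-o(1))w+8\log L\le-c(u+w)+8\log L.$$
Here $u+w\ge\delta_n\sqrt{2L/\lambda_1}\gg\log L$. A union bound over $\mathcal T$ completes the proof. □

**Lemma 4.** *There are closed sets $S_n$ with $\gamma(S_n)=1-o(1/n)$ such that, with probability at least $1-2n^{-3}$,*
$$\sup_{x\in S_n}\frac1{k_*}\sum_{i\in I(x)}\|\chi_i-x\|^2\le(1+o(1))\delta_n^2, \tag{10}$$
*where the $o(1)$ is nonrandom. On this event, for fixed $\eta>0$, every $x\in S_n$ has at least $c_\eta L^4$ sample curves within distance $(1+\eta)\delta_n$.*

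**Proof.** Put $Q=I-\Pi$, $\tau^2=\sum_{j>q}\lambda_j$, and $\omega=C_0L^{-1/2}=o(\delta_n)$, with $C_0$ large. Let $\chi,\chi^*$ be independent with law $\gamma$. Since $\lambda_{q+1}\le\operatorname{tr}\Sigma/L^2$, (4) gives
$$P(\|Q\chi\|>\tau+\omega)\le n^{-4},\qquad P\big(\|Q(\chi-\chi^*)\|<\sqrt2\tau-\omega\big)\le n^{-4}. \tag{11}$$
Lemma 3(b) implies $P(\|\chi-\chi^*\|\le h_n)>n^{-4}$. Hence $\bar r^2:=h_n^2-(\sqrt2\tau-\omega)_+^2$ is nonnegative. Define
$$S_n=\big\{x:\ \|x\|\le L,\ \ \|Qx\|\le\tau+\omega,\ \ n\gamma\{y:\|\Pi(y-x)\|\le\bar r\}\ge L^5\big\}.$$
By (11),
$$\varphi_x(h_n)\le\gamma\{y:\|\Pi(y-x)\|\le\bar r\}+e(x),$$
where $e\ge0$ and $\int e\,d\gamma\le n^{-4}$. So $e\le1/n$ outside a set of measure $n^{-3}$. Lemma 3(b), (4) and (11) now give $\gamma(S_n)=1-o(1/n)$.

The following three statements hold together with probability at least $1-2n^{-3}$.

1. *For all $x\in S_n$ and $i\in I(x)$, $\|\Pi(\chi_i-x)\|\le\bar r+\omega$.* The set $\Pi S_n$ contains an $\omega$-net of size at most $\exp(CL^2\log L)$. By Lemma 1, each net point has $k_*$ projected sample curves within distance $\bar r$, except with probability $e^{-L^5/6}$.
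2. *For all $i$, $\|Q\chi_i\|\le\tau+\omega$.* This follows from (11).
3. *For all index sets $J$ of size $k_*$, $\|k_*^{-1}\sum_{i\in J}Q\chi_i\|\le\omega$.* By Assumption 2, each average has covariance at most $Q\Sigma/k_*$. Apply (4) with $u^2=4k_*L$ and sum over at most $n^{k_*}$ sets.

Expanding the square, the average in (10) is then at most
$$(\bar r+\omega)^2+2(\tau+\omega)^2+2(\tau+\omega)\omega=h_n^2+O(h_n\omega).$$
The last assertion follows from Markov's inequality applied to this average. □

For the NW estimator, put
$$p_h(x)=\int K(d(x,y)/h)\,\gamma(dy),\qquad m_h(x)=\frac1{p_h(x)}\int m(y)K(d(x,y)/h)\,\gamma(dy).$$

**Lemma 5.** *In either setting of Lemma 1, fix $m\in L^2(\gamma)$ and a set $F$ with $\gamma(F)>0$. Let $g_n>0$ and $s_n\ge2n^{-1/10}$. Suppose that $p_h(x)\ge n^{-1/20}$ and $|m_h(x)-m(x)|\ge s_n$ for all $x\in F$ and $h\ge g_n$. Then, with probability tending to one,*
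$$\inf_{h\ge g_n}\mathrm{ISE}(\hat m_h)\ge\gamma(F)s_n^2/8.$$

**Proof.** Fix $x\in F$, and let $U_i$ be $1$, $Y_i^+$ or $Y_i^-$. Bracket the monotone function $r\mapsto E[U_1 1\{d(\chi_1,x)\le r\}]$ in $M=\lceil n^{1/3}\rceil$ steps. By the variance bound in Lemma 1, its empirical version has expected uniform error at most $C(M^{-1}+\sqrt{M/n})\le Cn^{-1/3}$.

Now $K(d/h)=\int_0^12v\,1\{d\le vh\}\,dv$. So, with probability tending to one, the numerator and denominator of $\hat m_h(x)$, divided by $n$, are within $n^{-1/4}$ of their means for all $h$. On that event, $\sup_{h\ge g_n}|\hat m_h(x)-m_h(x)|\le n^{-1/10}$.

By Fubini's theorem and Markov's inequality, with probability tending to one this bound holds on a subset of $F$ of measure at least $\gamma(F)/2$. There $|\hat m_h-m|\ge s_n/2$ for all $h\ge g_n$. □

**Proof of Theorem 1.** Fix $\eta\in(0,1)$ and put $h=(1-\eta)\delta_n$. Every $S$ with $\gamma(S)\ge1-1/n$ contains a point $x_0$ of the set $A_n$ in Lemma 3(a). The operators
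$$m_\pm(x)=\pm(h^\beta-\|x-x_0\|^\beta)_+$$
belong to $\mathcal H_\beta$. Whatever the dependence, with probability at least $1-1/L$ no sample curve is within $h$ of $x_0$. On that event both operators produce the same data. Their values at $x_0$ differ by $2h^\beta$, so one of the two risks is at least $(1-1/L)h^\beta$. Letting $\eta\to0$ proves the lower bound.

For the upper bound, Jensen's inequality shows that on the event (10),
$$\sup_{x\in S_n}\Big|k_*^{-1}\sum_{i\in I(x)}m(\chi_i)-m(x)\Big|\le(1+o(1))\delta_n^\beta.$$
Off that event, the left side is at most 2.

The set $I(x)$ is determined by the signs of $\binom n2$ affine functions of $\Pi x\in\mathbb R^q$, so it takes at most $n^{2q}$ values. Given the curves, each corresponding average of errors is $N(0,\sigma^2/k_*)$. Their maximal absolute value is therefore at most $C\sqrt{qL/k_*}=O(L^{-1/2})$, both in expectation and with probability at least $1-n^{-2}$. This is $o(\delta_n^\beta)$ by Lemma 2, and all exceptional probabilities are summable. □

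**Proof of Theorem 2.** With probability tending to one, all sample curves lie in $S_n$. Lemma 4 then gives
$$D_n\le\max_iH_{n,k}(\chi_i)\le(1+o_P(1))\delta_n.$$
The squared weights of $\hat m_{kNN}$ sum to at most $C/k$. Hence
$$\mathcal R_n(\hat m_{kNN})\le\max_iH_{n,k}(\chi_i)^\beta+C\sqrt{L/k}\le(1+o_P(1))\delta_n^\beta.$$

Next we bound $D_n$ from below. Take $A_n$ and $h=(1-\eta)\delta_n$ from Lemma 3(a). For $i\ne l$, let $\varrho_j\le0$ be the correlation of $\xi_{ij}$ and $\xi_{lj}$, and put $w_{il}=\sum_j\lambda_j\varrho_j^2$. By (5), $\sum_{l\ne i}w_{il}\le\operatorname{tr}\Sigma$. Write
$$\xi_{lj}=\varrho_j\xi_{ij}+\sqrt{1-\varrho_j^2}\,\zeta_j,$$
where $\chi^*=\sum_j\sqrt{\lambda_j}\zeta_je_j$ has law $\gamma$ and is independent of $\chi_i$. Then $E\|\chi_l-\chi^*\|^2\le2w_{il}$. Consider the events
$$E_{il}=\{\chi_i\in A_n,\ \|\chi_l-\chi_i\|\le h-1/L\}.$$

If $w_{il}\le n^{-1/4}$, then (4) gives $P(\|\chi_l-\chi^*\|>1/L)\le n^{-3}$. So $P(E_{il})\le\gamma(A_n)/(nL)+n^{-3}$.

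For each $i$ there are at most $Cn^{1/4}$ remaining indices $l$. On $E_{il}$ we have $\xi_{i1}\ge1+\sqrt L$, and hence $\xi_{l1}\ge\sqrt L$. Since $\varrho_1\le0$, this forces $\zeta_1\ge\sqrt L$. So $P(E_{il})\le\gamma(A_n)n^{-1/2}$.

The expected number of events $E_{il}$ that occur is therefore $o(n\gamma(A_n))$. By Lemma 1, $N(A_n)>n\gamma(A_n)/6$ with probability tending to one. Thus, with probability tending to one, some curve in $A_n$ has no neighbor within $h-1/L$. This proves $D_n/\delta_n\to1$.

Finally, condition on curves with $D_n\le1$, and let $\chi_{i_0}$ attain $D_n$. The operators $\pm(D_n^\beta-\|x-\chi_{i_0}\|^\beta)_+$ lie in $\mathcal H_\beta$ and vanish at every other sample curve. The two laws of the responses are at total variation distance at most $D_n^\beta/\sigma$. Hence every estimator satisfies
$$\mathcal R_n(\hat m)\ge D_n^\beta(1-D_n^\beta/\sigma)=(1+o_P(1))\delta_n^\beta.\qquad\square$$

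**Proof of Corollary 1.** Comparison with $\int_0^\infty\log(1+u^{-\alpha})\,du=\pi/\sin(\pi/\alpha)$ gives $\Lambda(t)\sim Bt^{-1/\alpha}$ as $t\to0$. Since $t_n\to0$, it remains to maximize $2Bt^{1-1/\alpha}-2Lt^2/\lambda_1$, which gives the stated value. For Brownian motion, $\lambda_j=\pi^{-2}(j-1/2)^{-2}$, so $\alpha=2$, $B=1$ and $\lambda_1=4/\pi^2$. □

**Proof of Theorem 3.** As in Corollary 1, $\delta_n^2\asymp L^{-(\alpha-1)/(\alpha+1)}$.

(i) For small $t$, let $J=\max\{j:\lambda_j\ge t\}\asymp t^{-1/\alpha}$. Then $\Lambda(t)\asymp\sum_j\rho_j\asymp J$, and $\sum_{j\le J}\rho_j(1-\rho_j)\ge4c_0J$ for some $c_0>0$.

By the strong law and Egorov's theorem, there is a set $F$ of positive measure on which $p^{-1}\sum_{j\le p}x_j^2\to1$ uniformly as $p\to\infty$. Take
$$m(x)=\min\{1,\operatorname{dist}(x,F)\}^\beta.$$
Summation by parts shows that, uniformly for $x\in F$ and small $t$, we have $V_t(x)\le CJ$, $r_t(x)^2\asymp tJ$, and
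$$E_\nu\sum_{j\le J}y_j^2=\sum_{j\le J}(\rho_j^2x_j^2+1-\rho_j)=J-\sum_{j\le J}\rho_j(1-\rho_j)+o(J)\le(1-3c_0)J.$$
By concentration, $\sum_{j\le J}y_j^2\le(1-2c_0)J$ with $\nu$-probability at least $1-e^{-cJ}$. Every $z\in F$ has $\sum_{j\le J}z_j^2\ge(1-c_0)J$. Hence such a $y$ is at distance at least $c\sqrt{tJ}$ from $F$.

Let $h_0$ be small. For $x\in F$ and $h\le h_0$, choose $t$ with $r_t^2+5r_t\sqrt t=h^2$. Then $h^2\asymp tJ$ and $J\asymp h^{-2/(\alpha-1)}$. Let $\mu$ be the probability proportional to $K(\Delta/h)\gamma$. By (6), its density with respect to $\nu$ is proportional to
$$K(\Delta/h)\,e^{(\Delta^2-h^2)/(2t)}.$$
This function is at most 1 everywhere. On the event in (7), $h^2-\Delta^2\in[r_t\sqrt t,\,9r_t\sqrt t]$, so the function is at least $e^{-C\sqrt J}$. Therefore
$$\mu\le e^{C\sqrt J}\nu,\qquad p_h(x)\ge e^{-CJ}.$$
Thus $\mu$ puts mass at least $1/2$ at distance at least $ch$ from $F$. This gives $m_h(x)\ge ch^\beta$, while $m(x)=0$.

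For $h>h_0$, monotonicity of $K$ gives $m_h(x)\ge p_{h_0}(x)m_{h_0}(x)\ge c$. At $h=\delta_n/2$ we have $J=o(L)$, so $p_h(x)\ge n^{-1/20}$ for all $h\ge\delta_n/2$. Lemma 5 with $g_n=\delta_n/2$, together with Theorem 2, proves (i).

(ii) Feasibility follows from Theorem 2. For $x\in S_n$, on the event of Lemma 4, the denominator of $\hat m_{2\delta_n}(x)$ is at least $cL^4$. The conditional mean squared error is then at most $(2\delta_n)^{2\beta}+CL^{-4}$. In all other cases it is at most $4+\sigma^2$, and these cases have total probability $o(1/n)$.

(iii) Choose $t$ with $\Lambda(t)=L/8$, so that $t\asymp L^{-\alpha}$. By (8) with $\theta=0$, we have $V_t(x)\le L/8$ outside a set of measure $n^{-1/16}$. For such $x$, (6) and Markov's inequality give $\varphi_x(\sqrt2\,r_t(x))\ge n^{-3/16}/2$. By Lemma 1, $H_{n,k}(x)\le\sqrt2\,r_t(x)$ except with probability $e^{-k}$. By (7) and Jensen's inequality,
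$$E\,\mathrm{ISE}(\hat m_{kNN})\le C(t\Lambda(t))^\beta+C/k+Cn^{-1/16}\le CL^{-\beta(\alpha-1)}.\qquad\square$$

**Proof of Theorem 4.** Identify a curve with $z=(a,b)$, and let $f$ be the Gaussian density of $z$. The derivative of the curve is $3au^2+g_b(u)$, where $g_b(u)=b/(1+b^2(u-T)^2)$. Also $m=s^2$, where $s(z)=aT^3+\arctan(bT)$.

*Geometry.* We claim that
$$d(z,z')\le C|z-z'|\ \text{ for all }z,z',\qquad d(z,z')\ge c\min\{1,|z-z'|\}\ \text{ if }|b|\le1. \tag{12}$$
The first bound follows from $|\partial_bg_b|\le1$.

For the second, let $\bar g_b$ be the projection of $g_b$ orthogonal to $u^2$ in $L^2[0,T]$. The rational functions $g_b-g_{b'}$ and $\partial_bg_b$ are bounded on $\mathbb R$, and equal $b-b'$ and $1$ at $u=T$. So for $b\ne b'$ neither is a multiple of $u^2$. Thus $b\mapsto\bar g_b$ is injective with nonvanishing derivative. Moreover, $\|\bar g_b\|_2\to\infty$ as $|b|\to\infty$, because $\|g_b\|_2\to\infty$ and $\|g_b\|_1\le\pi/2$. Compactness gives $d(z,z')\ge c\min\{1,|b-b'|\}$ for $|b|\le1$. Together with $|a-a'|\le C(d(z,z')+|b-b'|)$, this proves (12).

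*An isolated curve.* Choose $u_n$ with $nP(a_1\ge u_n)=L^{1/8}$, and put $\omega=c_1L^{-1/2}\log L$. For small $c_1$, the normal tail bound gives $nP(a_1\ge u_n-\omega)\le CL^{1/4}$.

By Lemma 1, the set $\{a\ge u_n,\ |b|\le1\}$ contains a sample point with probability tending to one. Negative association gives $\operatorname{Var}(b_i-b_l)\ge2\operatorname{Var}b_1$, so $P(|b_i-b_l|\le\omega)\le C\omega$ for $i\ne l$. The expected number of pairs with $a_i\ge u_n$ and $|z_i-z_l|\le\omega$ is thus at most $CL^{3/8}\omega\to0$. By (12), $D_n\ge c\omega$ with probability tending to one.

*The NW bias.* For $|z|\le1$ and $h\le h_0$, with $h_0$ small, put
$$W(v)=K(d(z,z+v)/h)f(z+v).$$
By (12), $W$ is bounded, is supported in $|v|\le Ch$, and is at least $c$ on $|v|\le ch$. Taylor expansion gives $|d(z,z+v)-d(z,z-v)|\le C|v|^2$. As $K$ and $f$ are Lipschitz, $|W(v)-W(-v)|\le Ch$.

Under the density proportional to $W$, the increment $s(z+v)-s(z)$ therefore has mean $O(h^2)$. Its second moment is at least $ch^2$, since $\partial_as=T^3$. Hence
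$$m_h(z)-m(z)\ge ch^2-C|s(z)|h^2.$$
For $h>h_0$ and $|z|\le1$, we have $m_h(z)\ge p_{h_0}(z)m_{h_0}(z)\ge c$. Since $s(0)=0$, there is a fixed neighborhood $F$ of the origin on which, for all $h>0$,
$$m_h-m\ge c\min\{h,1\}^2,\qquad p_h\ge c\min\{h,1\}^2.$$
Lemma 5 with $g_n=c\omega$ gives the lower bound $c\omega^4$.

*The kNN error.* Suppose that $f(z)\ge L^2n^{-1/2}$, so that $|z|\le C\sqrt L$. Consider the disc about $z$ of squared radius $C_1n^{-1/2}/f(z)\le C_1L^{-2}$. The density on it is at least $f(z)/2$, so for large $C_1$ its mass is at least $6k/n$. By Lemma 1 and (12),
$$H_{n,k}(z)^2\le Cn^{-1/2}/f(z)$$
except with probability $e^{-k}$. This exception contributes negligibly, by the Cauchy–Schwarz inequality.

Since $|s(z)-s(z')|\le\sqrt T\,d(z,z')$, the squared conditional bias is at most $CLn^{-1/2}/f(z)$. These $z$ form a region of area $O(L)$, so they contribute $O(L^2n^{-1/2})$.

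The remaining $z$ have probability $O(L^2n^{-1/2})$. There the expected squared bias is at most $2m(z)^2+2E\max_im(z_i)^2\le C(|z|^4+L^2)$, so they contribute $O(L^4n^{-1/2})$. The errors contribute $O(1/k)$. □

## 5. Conclusions and Future Research

For Gaussian NA samples of infinite rank, the Fredholm determinant of the covariance determines both the largest nearest neighbor distance and the best uniform error on sets of probability $1-1/n$, with exact constants. At the sample curves and conditionally on the design, no estimator asymptotically improves on kNN with $k\asymp\log^2n$ in worst-case risk. The same isolated curves separate the rate of kNN from that of the NW estimator with a feasible bandwidth, including in the simulation model of [3].

The lower bound of Theorem 1 holds under arbitrary dependence, but our upper bounds use joint Gaussianity. We have not determined the exact constant for general NA samples with Gaussian marginals, or for non-Hilbert norms. The limit law of $D_n$ is also left open.
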